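# Remanent overlap at arbitrary loading in the three-state Ising neural network with self-coupling: synchronous versus block-sequential updating at zero temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-temperature dynamics of the three-state Ising neural network with symmetric variable dilution is studied through its generating functional equations, so that the thermodynamic limit precedes the long-time limit. The gain parameter is kept below an explicit value, which prevents the activity from dying out. We prove that an arbitrarily weak positive self-coupling keeps the overlap with the cued pattern bounded away from zero, at every loading, if the neurons are updated in sufficiently many successive blocks. For synchronous updating the same holds unless a positive fraction of the neurons keeps oscillating with period two. This exception is excluded above an explicit self-coupling, and in particular at every loading for the fully connected network with its Hebbian diagonal retained. For zero gain we give explicit bounds, and show that under synchronous updating the overlap decays no faster than $\exp(-\mathrm{const}\sqrt t)$ even without self-coupling.

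## 1 Introduction

Bollé, Erichsen and Verbeiren [1] studied the three-state Ising network with connectivity $c$, gain $b$ and self-coupling $\alpha J_0$, where $\alpha$ is the loading. Assuming replica symmetry and neglecting two-cycles, they found that self-coupling enlarges the retrieval region, considerably at strong dilution and marginally at full connectivity. In all their phase diagrams retrieval ends at a finite loading. They also derived generating functional equations for the dynamics. We ask how far self-coupling can push the loading at which the solution of those equations forgets the pattern.

The classical rigorous results on the Hopfield model concern small loadings [2,3], and the recent static analysis [4] gives values near $0.138$. Above the capacity, simulations show a remanent overlap [5], analogous to the remanent magnetization of the Sherrington–Kirkpatrick (SK) model [6]. It has been investigated by computing the first time steps [7] and by solving the dynamical equations numerically [8,9]. Whether mean-field spin glasses remember their initial state forever has long been debated [10], and we know of no proof of remanence for these networks.

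Self-coupling acts as a hysteresis [11], and it freezes the state when it dominates the other contributions to the local field [12,13]. That argument does not apply when, for example, $1\ll\alpha\ll J_0^{-2}$. There both the signal and the self-coupling are much smaller than the cross-talk noise.

We show that at zero temperature there need be no limiting loading at all. Let the dilution be symmetric, and let the initial overlap $m_0>0$ satisfy $m_0^2+\alpha J_0>2b$. For the generating functional equations we prove the following.

* If $J_0>0$ and the neurons are updated cyclically in $L\ge16/(\alpha J_0^2)$ blocks, the overlap stays bounded away from zero.
* If $J_0>0$ and the updating is synchronous, the same holds unless a positive fraction of the neurons keeps oscillating. Oscillation is impossible for $J_0\ge c+2\sqrt{(1-c)/\alpha}$. This covers the case $c=J_0=1$ of [1] at every loading.
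* If $b=0$ and the updating is synchronous, the overlap at time $t$ is at least $\exp(-\mathrm{const}\sqrt t)$, for every $J_0\ge0$.

The mechanism is as follows. An energy argument bounds the mean number of flips of a neuron. This bounds the metric entropy of the effective noise, which then stays in a narrow tube forever with positive probability. In that tube a neuron remembers its initial state. Monotonicity prevents the other neurons from cancelling this contribution.

Several ingredients are borrowed. The energy functions are the usual ones for threshold networks [14]. The two-state effective process at $c=J_0=0$, with its nonnegative response, occurs in the work of Kanoria and Montanari [15]. Tamuz and Tessler [16] linked bounded numbers of flips to the retention of information on graphs of bounded degree. The tube estimate is a special case of Talagrand's small-ball bound [17]. Block updating is used as an approximation of sequential updating in [18].

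Section 2 defines the model. Section 3 derives the monotonicity of the effective process and a symmetric bilinear form. Section 4 uses them to separate freezing from cycling, and Section 5 contains the theorems on the overlap. Section 6 lists what remains open. The appendix connects the equations with finite networks.

## 2 The network and its effective dynamics

There are $N$ neurons with states in $\{-1,0,1\}$ and $p=\alpha cN$ patterns, with $\alpha>0$. The pattern entries are independent and equal $\pm1$ with probability $a/2$ each and $0$ otherwise, where $0<a\le1$. The couplings are

$$
J_{ij}=\frac{c_{ij}}{acN}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=\kappa:=\alpha J_0\ge0 .
$$

The $c_{ij}=c_{ji}$ are independent Bernoulli variables with mean $c$, and $c=0$ denotes the limit of extreme dilution. At zero temperature an updated neuron with local field $h$ takes the state

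$$
g(h)=\operatorname{sign}(h)\,\mathbf 1\{|h|>b\},\qquad b\ge0,
$$

which maximizes $hs-bs^2$. This is the normalization of $b$ in the effective process of [1].

Neuron $i$ belongs to block $i \bmod L$, and block $t\bmod L$ is updated at time $t$. Thus $L=1$ is synchronous updating. We keep $L$ fixed as $N\to\infty$. Initially each neuron, independently, copies the entry $\xi$ of the first pattern with probability $m_0\in(0,1]$. Otherwise it takes an independent value $\xi'$ with the same law.

The limit $N\to\infty$ is described by a single neuron with labels $\xi,\sigma_0$ as above and an independent uniform block label $\ell$:

$$
\sigma_{t+1}=\begin{cases}g(h_t),&\ell\equiv t \pmod L,\\ \sigma_t,&\text{otherwise},\end{cases}
\qquad
h_t=\xi m_t+\sqrt\alpha\,\eta_t+\alpha\sum_{s\le t}R_{ts}\sigma_s. \tag{1}
$$

The noise $\eta$ is centred Gaussian with covariance $D$ and is independent of the labels. With $K=(I-G)^{-1}$,

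$$
D=cKCK^{\dagger}+(1-c)C,\qquad R=cK+(1-c)G+(J_0-c)I, \tag{2}
$$

$$
m_t=\frac1a\mathbb E[\xi\sigma_t],\qquad C_{ts}=\mathbb E[\sigma_t\sigma_s],\qquad G_{ts}=\frac{\partial\,\mathbb E\sigma_t}{\partial\theta_s}\Big|_{\theta=0}. \tag{3}
$$

Here $\theta_s$ is a field added to $h_s$ at fixed $m,D,R$. The activity is $q_t=C_{tt}$.

For $L=1$ these are the zero-temperature equations of [1, Section 5]. As noted there, their derivation does not depend on the form of the transition rule, so the label $\ell$ can be included. All our theorems concern (1)–(3). The appendix derives these equations rigorously for $c=1$ and for the Gaussian version of $c=0$. In the other cases we take their relation to finite networks from [1].

Let $\mathcal F_t$ be generated by the labels and $\eta_0,\dots,\eta_{t-1}$, so that $\sigma_t$ is $\mathcal F_t$-measurable. Suppose that $C$ is positive definite up to time $t$. Then so is $D$. Given $\mathcal F_t$, a neuron updated at time $t$ therefore takes each of the states $\pm1$, and also $0$ if $b>0$, with positive probability. Hence $\sigma_{t+1}$ is not $\mathcal F_t$-measurable, and $C$ is positive definite up to time $t+1$. The noise is thus nondegenerate, the derivatives in (3) exist, and (1)–(3) define a unique process recursively.

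We assume throughout that

$$
f:=a\,(m_0^2+\kappa-2b)>0. \tag{4}
$$

This always holds for $b=0$. For a start in the pattern with $J_0>0$ it holds for all $b\le1/2$, including the values $b=0.2$ and $b=0.5$ of [1]. We also put

$$
\gamma=1+2\sqrt\alpha+\kappa .
$$

## 3 Structure of the effective process

Let $\sigma_t^\pm$ be the trajectories of (1) with $\xi=\sigma_0=\pm1$, driven by the same $\eta$ and $\ell$. Put $M_t=\frac12\mathbb E[\sigma_t^+-\sigma_t^-]$. Inequalities between matrices are meant entrywise.

**Lemma 1.** *At fixed $\ell$, the state $\sigma_t$ is an odd, nondecreasing function of $(\xi,\sigma_0,\eta)$. Moreover,*

$$
G\ge0,\qquad R\ge J_0I+G,\qquad D\ge C\ge0,\qquad m_t\ge m_0M_t\ge0. \tag{5}
$$

*The density of $h_t$ is at most $(2\pi\alpha q_t)^{-1/2}$.*

*Proof.* Oddness is clear, and (5) holds at time $0$. Assume (5) up to time $t$. All coefficients in (1) are then nonnegative, so $\sigma_{t+1}$ is nondecreasing. Consequently $G_{t+1,s}\ge0$ and $M_{t+1}\ge0$.

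By Pitt's theorem [19], a Gaussian vector with nonnegative covariances is associated: nondecreasing functions of it are nonnegatively correlated. The same then holds for $(\xi,\xi',\eta_0,\dots,\eta_t)$. Condition on $\ell$ and on whether $\sigma_0$ copies $\xi$ or $\xi'$. The states are centred nondecreasing functions of this vector, whence $C_{t+1,s}\ge0$.

The neurons that copy $\xi$ contribute $m_0M_{t+1}$ to $m_{t+1}$, and the others contribute a nonnegative amount. The inequalities for $R$ and $D$ follow from $K=\sum_nG^n\ge I+G$.

For the density, write $\eta_s=D_{st}D_{tt}^{-1/2}z+\zeta_s$, with $z$ standard Gaussian and independent of $\zeta$. At fixed $\zeta$ and labels, $h_t-\sqrt{\alpha D_{tt}}\,z$ is nondecreasing in $z$. Since $D_{tt}\ge q_t$, the bound follows. ∎

Next we recover the symmetry of the couplings within (1)–(3). Brackets and norms refer to $L^2$ of the effective process, or to $L^2\oplus L^2$. Define

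$$
w_t=\sum_sK_{ts}\sigma_s,\qquad n_t=(\sqrt c\,w_t,\sqrt{1-c}\,\sigma_t).
$$

Then $D_{ts}=\langle n_t,n_s\rangle$. Hence $n_t\mapsto\eta_t$ extends to an isometry $W$ from the closed span $\mathcal N$ of the $n_t$ onto the closed span of the $\eta_t$.

For $x\in L^2$, define $k(x)=(k'(x),k''(x))\in\mathcal N$ by requiring $W(k(x))$ to be the orthogonal projection of $x$ on the latter space. Gaussian integration by parts gives $k(\sigma_t)=\sqrt\alpha\sum_sG_{ts}n_s$. Since $GK=K-I$, this reads

$$
k'(\sigma_t)=\sqrt{\alpha c}\,(w_t-\sigma_t),\qquad k''(\sigma_t)=\sqrt{\alpha(1-c)}\sum_sG_{ts}\sigma_s .
$$

Put $\bar k=\sqrt c\,k'+\sqrt{1-c}\,k''$, so that $\|\bar k(x)\|\le\|k(x)\|\le\|x\|$. On the closed span of the $\sigma_t$ define the bounded linear maps

$$
\nu(x)=\sqrt\alpha\,(\sqrt c\,x,\sqrt{1-c}\,x)+(k'(x),0), \tag{6}
$$

$$
h(x)=a^{-1}\langle\xi,x\rangle\,\xi+W(\nu(x))+\sqrt\alpha\,\bar k(x)+\kappa x. \tag{7}
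$$

They satisfy $\nu(\sigma_t)=\sqrt\alpha\,n_t$ and $h(\sigma_t)=h_t$. In particular,

$$
\sqrt\alpha\,\|\eta_t\|\le1+\sqrt\alpha,\qquad \sqrt\alpha\,\|\eta_t-\eta_s\|\le(1+\sqrt\alpha)\|\sigma_t-\sigma_s\|. \tag{8}
$$

**Lemma 2.** *The form $B(x,y)=\langle x,h(y)\rangle$ is symmetric, and $|B(x,y)|\le\gamma\|x\|\|y\|$. It is positive semidefinite if $J_0\ge c+2\sqrt{(1-c)/\alpha}$. For $J_0>0$ the inequality*

$$
B(x,x)\ge\tfrac12\kappa\|x\|^2 \tag{9}
$$

*holds in each of the following cases:*

*(a) $x$ vanishes outside one block and $L\ge16/(\alpha J_0^2)$;*

*(b) $\mathbb P(x\ne0)\le d_*:=\alpha^2J_0^4/768$.*

*Proof.* Since $\langle x,W(\nu(y))\rangle=\langle k(x),\nu(y)\rangle$, we have

$$
B(x,y)=\frac{\langle\xi,x\rangle\langle\xi,y\rangle}a+\langle k'(x),k'(y)\rangle+\sqrt\alpha\big(\langle\bar k(x),y\rangle+\langle x,\bar k(y)\rangle\big)+\kappa\langle x,y\rangle .
$$

This is symmetric. The upper bound follows from Bessel's inequality $\langle\xi,x\rangle^2/a+\|k(x)\|^2\le\|x\|^2$. Completing the square in $k'(x)$ gives

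$$
B(x,x)\ge\big(\kappa-\alpha c-2\sqrt{\alpha(1-c)}\big)\|x\|^2,
$$

which proves the semidefiniteness claim.

We also have $B(x,x)\ge\kappa\|x\|^2-2\sqrt\alpha\|k(x)\|\|x\|$. So (9) holds as soon as $\|k(x)\|\le\frac14\sqrt\alpha J_0\|x\|$. If $x$ vanishes outside an event $S$, then

$$
\|k(x)\|=\sup_{\|e\|=1}\mathbb E[xW(e)]\le\|x\|\sup_{\|e\|=1}\big(\mathbb E[W(e)^2\mathbf 1_S]\big)^{1/2}.
$$

When $S$ is a block, the last factor equals $L^{-1/2}$, because $\ell$ is independent of the noise. In general it is at most $(3\mathbb P(S))^{1/4}$. This proves (a) and (b). ∎

## 4 Freezing versus cycles

Write $x_t=\sigma_{t+1}-\sigma_t$ and $d_t=\mathbb P(x_t\ne0)$. We say that the process *freezes* if $\sum_t\|x_t\|^2<\infty$. The expected total number of flips is then finite. Hence $\sigma_t$ is almost surely eventually equal to a limit $\sigma_\infty$.

**Proposition 3.** *Assume (4), and put $\rho=2\gamma/(f\sqrt\alpha)$.*

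*(a) If $J_0>0$ and $L\ge16/(\alpha J_0^2)$, then $q_t\ge f/\gamma$ and $\sum_t\|x_t\|^2\le2\gamma/\kappa$.*

*(b) If $L=1$, then $q_t\ge(f/\gamma)^2$ and $\sum_t\mathbb P(\sigma_{t+2}\ne\sigma_t)^2\le2\rho\gamma$.*

*(c) If $L=1$ and $J_0>0$, then either the process freezes, or $d_t>d_*$ for all large $t$. It freezes if $J_0\ge c+2\sqrt{(1-c)/\alpha}$.*

*Proof.* (a) Let $E_t=B(\sigma_t,\sigma_t)-2bq_t$. Then $E_0=f$ and $E_t\le\gamma q_t\le\gamma$. By the symmetry of $B$,

$$
E_{t+1}-E_t=2\,\mathbb E\big[h_tx_t-b(\sigma_{t+1}^2-\sigma_t^2)\big]+B(x_t,x_t). \tag{10}
$$

The quantity in square brackets is nonnegative, because $g(h)$ maximizes $hs-bs^2$. By Lemma 2(a), the last term is at least $\kappa\|x_t\|^2/2$. Both claims follow.

(b) Set $\sigma_{-1}=\sigma_0$ and $F_t=B(\sigma_t,\sigma_{t+1})-b(q_t+q_{t+1})$. Then $F_{-1}=f$ and $F_t\le\gamma\sqrt{q_t}$.

Let $\Delta_t$ be the distance from $h_t$ to $\{-b,b\}$. The maximum of $h_ts-bs^2$ exceeds its value at any other state by at least $\Delta_t$. Therefore

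$$
F_t-F_{t-1}=\mathbb E\big[h_t(\sigma_{t+1}-\sigma_{t-1})-b(\sigma_{t+1}^2-\sigma_{t-1}^2)\big]\ge\mathbb E\big[\Delta_t\mathbf 1\{\sigma_{t+1}\ne\sigma_{t-1}\}\big].
$$

In particular $F_t\ge f$, which gives the bound on $q_t$. Lemma 1 now yields $\mathbb P(\Delta_t\le u)\le\rho u$. For any event $S$ it follows that

$$
\mathbb E[\Delta_t\mathbf 1_S]\ge\int_0^\infty(\mathbb P(S)-\rho u)_+\,du=\frac{\mathbb P(S)^2}{2\rho}. \tag{11}
$$

Summing the increments of $F_t$ proves (b).

(c) Let $y_t=\sigma_{t+2}-\sigma_t=x_t+x_{t+1}$. By (b), $\|y_t\|\to0$. Since $g$ is nondecreasing, $(h_{t+1}-h_t)x_{t+1}\ge0$ pointwise, and so $B(x_t,x_{t+1})\ge0$. Thus

$$
B(x_t,x_t)\le B(x_t,y_t)\le\gamma\|x_t\|\|y_t\|.
$$

If $d_t\le d_*$, Lemma 2(b) gives $\|x_t\|\le2\gamma\|y_t\|/\kappa$. Hence

$$
d_{t+1}\le\|x_{t+1}\|^2\le(1+2\gamma/\kappa)^2\|y_t\|^2,
$$

which is at most $d_*$ when $t$ is large.

So if $d_t\le d_*$ at arbitrarily late times, then $d_t\le d_*$ at all sufficiently late times. By (9) and (10), the process then freezes.

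Finally, if $B$ is positive semidefinite, (10) and (11) give $E_{t+1}-E_t\ge d_t^2/\rho$. Then $d_t\to0$, which excludes the second alternative. ∎

## 5 The remanent overlap

We first estimate the probability that the noise stays in a tube. For $t\le\infty$ let

$$
V_t=\sum_{0\le s\le t-2}\mathbb E|\sigma_{s+2}-\sigma_s| .
$$

The states are integers, so $V_\infty\le2\sum_t\|x_t\|^2$.

**Lemma 4.** *There is an absolute constant $A$ such that, for $0<\omega\le1$ and $t\le\infty$,*

$$
\mathbb P\Big(\sqrt\alpha\,|\eta_s|\le\tfrac12(1+\sqrt\alpha)\,\omega\ \text{ for all }s<t\Big)\ge\exp\Big[-\frac{A(1+V_t)}{\omega^2}\Big].
$$

*Proof.* It suffices to treat finite $t$. Put $X_s=\sqrt\alpha\,\eta_s/(1+\sqrt\alpha)$. By (8), $\|X_s\|\le1$ and $\|X_s-X_u\|\le\|\sigma_s-\sigma_u\|$.

Let $v_s$ be the sum of $\mathbb E|\sigma_{r+2}-\sigma_r|$ over the times $r<s$ with the same parity as $s$. For $s,u$ of equal parity, $\|\sigma_s-\sigma_u\|^2\le2|v_s-v_u|$.

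Given $\varepsilon\le1$, group the times $s<t$ by their parity and by the integer part of $2v_s/\varepsilon^2$. Choosing one time from each group gives an $\varepsilon$-net for the metric $\|X_s-X_u\|$, with at most $2(1+V_t)/\varepsilon^2$ points.

Take such a net for each $\varepsilon_j=2^{-j}\omega\le1$, $j\in\mathbb Z$. For large $j$ it contains every time. Link each variable of level $j$ to a nearest variable of level $j-1$, and link those of the coarsest level to $0$. The increments along the links of level $j$ have standard deviation at most $2\varepsilon_j$.

If every increment of level $j$ has modulus at most $(\omega/16)(3/4)^{|j|}$, then $|X_s|\le7\omega/16$ for all $s<t$. Šidák's inequality [20] states that $\mathbb P(\bigcap_i\{|Y_i|\le u_i\})\ge\prod_i\mathbb P(|Y_i|\le u_i)$ for centred jointly Gaussian $Y_i$. It gives the claim with

$$
A=2\sum_{j\in\mathbb Z}4^j\,\Big|\ln\mathbb P\big(|z|\le2^{j-5}(3/4)^{|j|}\big)\Big|<\infty ,
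$$

where $z$ is standard Gaussian. ∎

For $b>0$ the tube has to be centred near the threshold $b$. The next lemma makes this possible.

**Lemma 5.** *Suppose that $b>0$ and that the process freezes with $\|\sigma_\infty\|>0$. Then the sequences $(\langle n_t,e\rangle)_{t\ge0}$, $e\in\mathcal N$, are dense in the space of convergent sequences with the supremum norm.*

*Proof.* By (6), $n_t$ converges to $n_\infty=\nu(\sigma_\infty)/\sqrt\alpha$. By the Hahn–Banach theorem, it suffices to show that $\sum_{t\le\infty}\mu_tn_t=0$ with summable $\mu$ forces $\mu=0$.

*Step 1: $\sigma_\infty$ is not $\mathcal F_T$-measurable for any finite $T$.* Suppose that it is. Then $k(\sigma_\infty)$ lies in the span of $n_0,\dots,n_{T-1}$, so both of its components lie in the span of $\sigma_0,\dots,\sigma_{T-1}$. By (7), $h(\sigma_\infty)-W(\nu(\sigma_\infty))$ is $\mathcal F_T$-measurable.

Pass to the limit in (1) along the updating times of each block. This shows that, almost surely, $\sigma_\infty=\pm1$ wherever $\pm h(\sigma_\infty)>b$. If $W(\nu(\sigma_\infty))$ had a nonzero component orthogonal to $\eta_0,\dots,\eta_{T-1}$, both signs would have positive conditional probability given $\mathcal F_T$. This is impossible, so $\nu(\sigma_\infty)$ lies in the span of $n_0,\dots,n_{T-1}$.

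By (6), $\sigma_\infty$ then lies in the span of $\sigma_0,\dots,\sigma_{T-1}$. It is therefore $\mathcal F_{T-1}$-measurable if $T\ge1$, and zero if $T=0$. Descending in $T$ gives a contradiction.

*Step 2: if $\sum_{t\le\infty}\mu_t\sigma_t=0$ with $\mu$ summable, then $\mu=0$.* Fix a block. Let $s_0=\sigma_0$, and let $s_j$ be the state after the $j$th update. Let $\lambda_j$ be the sum of the $\mu_t$ over the times between the $j$th update and the next one, during which $\sigma_t=s_j$. On this block,

$$
\sum_j\lambda_js_j=-\mu_\infty\sigma_\infty .
$$

By Section 2, every finite string with $s_0\in\{\pm1\}$ and $s_j\in\{-1,0,1\}$ for $j\ge1$ has positive probability. The tails of the series are uniformly small. Hence its value at every infinite string of this kind belongs to the support of its law.

That support has at most three points, whereas two nonzero coefficients would produce at least four values. So at most one $\lambda_j$ is nonzero on each block. It follows that $\mu_\infty\sigma_\infty$ is $\mathcal F_T$-measurable for some finite $T$, and Step 1 gives $\mu_\infty=0$.

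The support is now a single point, so all $\lambda_j$ vanish on every block. Each partial sum $\mu_0+\dots+\mu_t$ is a sum of coefficients $\lambda_j$ of the block updated at time $t$. Hence $\mu=0$.

*Step 3.* If $c<1$, apply Step 2 to the second component of $\sum_{t\le\infty}\mu_tn_t=0$.

Let $c=1$, and identify $n_t$ with $w_t$. By Step 2 and the Hahn–Banach theorem, there is a $\varphi\in L^2$ with $\langle\sigma_s,\varphi\rangle\ge1$ for all $s$. Therefore the row sums $\sum_sK_{ts}\le\langle w_t,\varphi\rangle$ are bounded. So are those of $G$, since $0\le G\le K$.

Choose a subsequence of times along which the row sums converge and $K_{ts}\to K_{\infty s}$ for every $s$. Then

$$
w_\infty=\sum_{s<\infty}K_{\infty s}\sigma_s+K_*\sigma_\infty ,
$$

where $K_*$ is the mass that escapes to infinity. We have $K_*\ge1$ because $K_{tt}=1$.

Expand $\sum_{t\le\infty}\mu_tw_t=0$ in the $\sigma_s$ and apply Step 2. The coefficient of $\sigma_\infty$ gives $\mu_\infty=0$. The other coefficients give $\mu K=0$, and hence $\mu=\mu K(I-G)=0$. All these sums converge absolutely. ∎

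**Proposition 6.** *If $J_0>0$ and the process freezes with $\|\sigma_\infty\|>0$, then $\inf_tm_t>0$.*

*Proof.* Consider the event

$$
S=\{\,b-\kappa<\sqrt\alpha\,\eta_t<b\ \text{ for all }t\,\}.
$$

On $S$, induction with (5) gives $\sigma_t^+=1$ and $\sigma_t^-\le0$ for all $t$. Indeed, the field of the first trajectory is at least $\sqrt\alpha\,\eta_t+\kappa>b$, and that of the second is at most $\sqrt\alpha\,\eta_t<b$. Outside $S$ we still have $\sigma_t^+\ge\sigma_t^-$. Thus $m_t\ge\frac12m_0\mathbb P(S)$ for every $t$.

Let $b>0$. By Lemma 5 there is an $e\in\mathcal N$ with

$$
\sup_t\big|\sqrt\alpha\,\langle n_t,e\rangle-(b-\kappa/2)\big|<\kappa/4 .
$$

Since $V_\infty<\infty$, Lemma 4 shows that $\sup_t\sqrt\alpha\,|\eta_t|\le\kappa/4$ has positive probability. By the Cameron–Martin theorem, the law of $(\eta_t+\langle n_t,e\rangle)_t$ is equivalent to that of $\eta$. Hence $\mathbb P(S)>0$.

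For $b=0$ no shift is needed. On the event $\sup_t\sqrt\alpha\,|\eta_t|\le\kappa/4$ we have $\sigma_t^\pm=\pm1$ for all $t$, and the conclusion follows in the same way. ∎

Propositions 3 and 6 together prove the main results.

**Theorem 1 (block-sequential updating).** *Let $c\in[0,1]$, $\alpha>0$ and $J_0>0$. Assume (4), and let $L\ge16/(\alpha J_0^2)$. Then the process (1)–(3) freezes and $\inf_tm_t>0$.*

**Theorem 2 (synchronous updating).** *Let $c\in[0,1]$, $\alpha>0$ and $J_0>0$. Assume (4), and let $L=1$. Then exactly one of the following holds for the process (1)–(3).*

*(i) It freezes, and $\inf_tm_t>0$.*

*(ii) $\mathbb P(\sigma_{t+2}\ne\sigma_t)\to0$, while $\mathbb P(\sigma_{t+1}\ne\sigma_t)>\alpha^2J_0^4/768$ for all large $t$.*

*Case (i) holds whenever $J_0\ge c+2\sqrt{(1-c)/\alpha}$. In particular, it holds at every loading if $c=1$ and $J_0\ge1$.*

So, under (4) and with any positive self-coupling, the synchronous dynamics cannot approach a state that has zero overlap and is free of cycles.

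At zero gain the argument becomes quantitative. It also applies at $J_0=0$, because the retarded self-interaction supplies a tube of its own.

**Theorem 3 (zero gain).** *Let $b=0$, $c\in[0,1]$, $\alpha>0$, $J_0\ge0$ and $L\ge1$. Put*

$$
\omega=\min\Big\{1,\ \frac{\kappa+\min\{m_0,\ \alpha/(2+2\sqrt\alpha)\}}{1+\sqrt\alpha}\Big\}.
$$

*Then the process (1)–(3) satisfies*

$$
m_t\ge m_0\exp\big[-A(1+V_t)/\omega^2\big]. \tag{12}
$$

*If $J_0>0$ and $L\ge16/(\alpha J_0^2)$, then $V_t\le4\gamma/\kappa$. If $L=1$, then $V_t\le2\sqrt{2\rho\gamma t}$.*

*Proof.* Let $\chi_t=\sum_sG_{ts}$, and let $\bar\sigma_t$ be the conditional mean of $\sigma_t$ given the labels. By monotonicity and oddness, $|\bar\sigma_t|\le\mathbb E[\sigma_t^+\mid\ell]$, and the right side has mean $M_t$.

On a block that has already been updated, $\sigma_t=\pm1$ almost surely. The conditional mean of $|\sigma_t-\bar\sigma_t|$ is then $1-\bar\sigma_t^2\ge1-\mathbb E[\sigma_t^+\mid\ell]$. On the other blocks $\sigma_t^+=1$. Therefore

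$$
1-M_t\le\mathbb E|\sigma_t-\bar\sigma_t| .
$$

Pisier's inequality [21] states that $\mathbb E|U-\mathbb EU|\le\sqrt{\pi/2}\;\mathbb E|\nabla U|$ for a smooth function $U$ of a standard Gaussian vector. For a smooth nondecreasing function of $\eta_0,\dots,\eta_{t-1}$, the triangle inequality turns this into

$$
\mathbb E|U-\mathbb EU|\le2\sum_s\|\eta_s\|\,\mathbb E\,\partial_sU .
$$

By smoothing, this extends to bounded nondecreasing $U$, with $\mathbb E\,\partial_sU$ read as the derivative of the mean under a shift of $\eta_s$. Apply it to $\sigma_t$ at fixed labels and use (8). The result is

$$
1-M_t\le2(1+\sqrt\alpha)\chi_t .
$$

With (5) we obtain

$$
m_t+\alpha\sum_sR_{ts}\ \ge\ m_0M_t+\kappa+\frac{\alpha(1-M_t)}{2+2\sqrt\alpha}\ \ge\ (1+\sqrt\alpha)\,\omega .
$$

On the event of Lemma 4, the noise at every time before $t$ is smaller in modulus than $(1+\sqrt\alpha)\omega$. Induction then gives $\sigma_s^\pm=\pm1$ for all $s\le t$. Thus $M_t$ is at least the probability of that event, which proves (12).

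The bounds on $V_t$ follow from Proposition 3(a), and from Proposition 3(b) with the Cauchy–Schwarz inequality. ∎

For block-sequential updating the resulting bound does not depend on $t$, $c$ or $L$. At fixed $\alpha$ and $m_0$ it has the form $\exp(-\mathrm{const}/J_0)$ as $J_0\to0$. At fixed $J_0$ and $m_0$ it is uniformly positive over all $\alpha\ge\alpha_0$, for any $\alpha_0>0$.

For synchronous updating, (12) excludes exponential forgetting at every loading. This includes the Little–Hopfield model, $a=c=1$ and $b=J_0=0$. The symmetry of the dilution is needed here. For extreme asymmetric dilution the same two-state network obeys $m_{t+1}=\operatorname{erf}(m_t/\sqrt{2\alpha})$ [22], and its overlap decays exponentially when $\alpha>2/\pi$.

## 6 Concluding remarks

Suppose that the dynamical capacity at zero temperature is defined by the survival of a positive overlap, and that the gain satisfies (4). Then self-coupling can make this capacity infinite. Any $J_0>0$ suffices with enough blocks, and $J_0=1$ suffices for the synchronous fully connected network. This does not contradict the phase diagrams of [1], which describe equilibrium. Nor does it imply accurate retrieval, since the overlap we guarantee may be very small.

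Several questions remain open. We have not decided whether the overlap survives in case (ii) of Theorem 2, nor for which weak self-couplings that case occurs. At $J_0=0$ we obtain only the stretched-exponential bound, and only for $b=0$. Positive temperatures, single-neuron updating ($L=N$) and times that grow with $N$ are not covered.

## Appendix

We show that at every fixed time the empirical law of the neuron trajectories converges almost surely to that of (1)–(3) in two cases. The first is the Hebbian network with $c=1$. The second corresponds to $c=0$ and has couplings $J_{ij}=\xi_i\xi_j/(aN)+\sqrt{\alpha/N}\,z_{ij}$ and $J_{ii}=\kappa$, with independent standard Gaussian $z_{ij}=z_{ji}$. For $a=1$ and $b=0$ this is, up to a gauge transformation, the SK model with a ferromagnetic bias.

For $c=1$, let $X$ be the $N\times(p-1)$ matrix with entries $\xi_i^\mu/\sqrt{aN}$, $\mu\ge2$. Almost surely its operator norm stays bounded, and

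$$
J=\frac{\xi\xi^\dagger}{aN}+XX^\dagger+\alpha(J_0-1)I+o(1)
$$

in operator norm. Replace $g$ by a Lipschitz function $g_\varepsilon$ with values in $[-1,1]$ that agrees with $g$ at distance more than $\varepsilon$ from $\pm b$. Let $m,C,G,K$ refer to the corresponding effective process. Equation (1) expresses its state as a function $U_t$ of the labels and of $\sqrt\alpha\,\eta_0,\dots,\sqrt\alpha\,\eta_{t-1}$, Lipschitz in the latter. Consider the iteration

$$
\mathbf z_t=X^\dagger\mathbf u_t-\sum_{s<t}G_{ts}\mathbf v_s,\qquad \mathbf v_t=\sum_{s\le t}K_{ts}\mathbf z_s,
$$

$$
\mathbf y_t=X\mathbf v_t-\alpha\sum_{s\le t}K_{ts}\mathbf u_s,\qquad \mathbf u_{t+1}=U_{t+1}(\text{labels},\mathbf y_0,\dots,\mathbf y_t),
$$

where $\mathbf u_0$ is the initial state and $U_{t+1}$ acts site by site.

We use the state evolution theorem of Wang, Zhong and Fan for rectangular matrices with independent entries [23, Section 2]. It applies to Lipschitz nonlinearities, labels independent of $X$, bounded operator norm and nonsingular covariances. In the present normalization it says that the empirical law of the labels and $(\mathbf y_0,\dots,\mathbf y_t)$ converges almost surely in the quadratic Wasserstein distance. In the limit, $y$ is independent of the labels and is centred Gaussian with covariance $\alpha KCK^\dagger$.

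Since $(I-G)\mathbf v=\mathbf z$, we have $\mathbf v_t=X^\dagger\mathbf u_t$. The field to which $g_\varepsilon$ is applied is therefore $J\mathbf u_t$, up to an error of Euclidean norm $o(\sqrt N)$.

In the Gaussian case use instead $\mathbf y_t=\sqrt{\alpha/N}\,Z\mathbf u_t-\alpha\sum_{s<t}G_{ts}\mathbf u_s$, with $Z=(z_{ij})$. Theorem 2.4 of [23] gives the same conclusion, with covariance $\alpha C$.

It remains to let $\varepsilon\to0$. The fields $h_t$ of (1) have no atoms, and $G$ is determined by $\mathbb E[\sigma_t\eta_s]=\sqrt\alpha\,(GD)_{ts}$, $s<t$, with $D$ nonsingular. By induction on $t$, the smoothed order parameters converge to those of (1)–(3). In particular, the covariances are nonsingular for small $\varepsilon$, as required above.

For $\delta>\varepsilon$, the true and smoothed updates at a site agree unless the smoothed field is within $\delta$ of $\pm b$, or the two fields differ by at least $\delta$. Since $\|J\|$ is bounded, the fraction of sites of the second kind is at most a constant times $\delta^{-2}N^{-1}\|\boldsymbol\sigma(t)-\mathbf u_t\|^2+o(1)$. Now let $N\to\infty$, $\varepsilon\to0$ and $\delta\to0$, in this order. Induction on $t$ gives $N^{-1}\|\boldsymbol\sigma(t)-\mathbf u_t\|^2\to0$, which proves the claim.
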